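# A Separation Principle for Tracking-in-the-Loop Control of Surgical Manipulators under Energy-Bounded Kinematic Errors, Occlusion and Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cable-driven surgical manipulators compensate for their erroneous kinematic chains by tracking one "lumped" error in endoscopic images. The existing stability guarantee for this loop treats the tracker as exact and instantaneous. A real tracker sees the tool partially, intermittently and late, and the controller's own motion changes the quantity being tracked. We analyze the loop with a Kalman tracker. We first show that, for every nonzero Jacobian mismatch, some periodic sequence of views destabilizes the linearized standard loop while the tracker covariance stays bounded. We then solve the design problem for linear views and for kinematic errors whose energy is bounded relative to the commanded motion, with loop gain below one. For every schedule of occlusions and delays, the best asymptotic worst-case accuracy of any causal controller equals that of a Kalman filter with an explicitly inflated process noise. A closed-form controller approaches this limit without knowing future views. At loop gain one or more, no controller has bounded worst-case error. The guarantee extends to nonlinear six-joint chains with any joints out of view, regionally for linear views and locally for smooth cameras. We give explicit sufficient bounds on the joint errors, including for a hidden wrist.

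## I. INTRODUCTION

Autonomous suturing, suction and resection require a Remote Center of Motion (RCM) manipulator to place its tool reliably in the endoscope frame. Cable transmissions bias the joint readings, and most joints are outside the camera view. The usual remedy is to absorb all out-of-view errors into one rigid transform, track it visually, and control the resulting imaginary chain [2].

Joglekar et al. [1] asked whether this loop can become unstable and how the untracked errors affect its accuracy. For the four out-of-view joints of the da Vinci Research Kit (dVRK), they gave a Lyapunov argument that tolerates up to 75° of roll error. They left open the stability of inverse kinematics (IK) control and the case of a hidden wrist. They also identified tracking as the main bottleneck in their hardware trials.

Their argument takes the tracked pose to be the true pose. In practice it comes from a filter that models the lumped error as a random walk. Each correction moves the arm, each movement shifts the lumped error, and the filter must explain that shift from whichever features are visible. Do a good tracker and a stable controller then form a stable loop? What is the best accuracy that any design can reach?

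We provide the following contributions:

- **A failure of separation.** In the linearized loop, standard control tolerates a Jacobian mismatch only of order $(1+\alpha p)^{-1/2}$. Here $\alpha$ is the gain, and $p$ bounds the tracker covariance in units of its process noise. This order is sharp as $\alpha p\to\infty$ (Theorem 1).
- **An exact separation principle.** For linear views and energy-bounded kinematic errors, we determine the optimal asymptotic worst-case accuracy over all causal controllers, for every view schedule. We give a closed-form controller that approaches it (Theorem 2).
- **Guarantees for the full nonlinear chain.** These hold for any six-joint chain with constant offsets and any out-of-view joints, on a region where a mismatch bound holds. We give explicit sufficient bounds on the offsets (Theorem 3 and Proposition 1).

## II. RELATED WORKS

Learned calibration can compensate for cable effects offline [3]. Online methods track the lumped error with extended Kalman filters [4] or particle filters [2]. These works study estimation, whereas [1] studies control with a perfect estimate. Recent visual servoing certificates allow calibration error [5], and robust synthesis can accommodate bounded perception error [6]. The coupling of estimation and control in nonlinear systems is revisited in [7].

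Doyle showed that LQG control has no universal robustness margin [8]. Theorem 1 is a result of this kind in which the plant and tuning are fixed and only the views vary. Filtering and LQG control with lost observations are treated in [9], [10], and model mismatch under intermittent feedback in [11]. The closest design result we know is Mirkin's redesign of $H_\infty$ controllers for sampling instants that are not known in advance [12]. In our problem the measured directions and the delays also vary arbitrarily.

Our upper bound uses the minimum-energy reading of the Kalman filter [13]. Our controller has the form of a central risk-sensitive or $H_\infty$ controller [14], [15], with its level adjusted online. Our lower bound is in the spirit of S-procedure losslessness [16], but we prove it directly for nonlinear controllers and time-varying sensing. To our knowledge, the schedule-by-schedule optimum and the sharp order of the standard margin are new. Learning a constant unknown model [17] is a different problem.

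## III. BACKGROUND

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|a\|_A^2=a^\top A^{-1}a$.

### A. Lumped Error Tracking

Consider a six-joint serial chain with true joints $q=\tilde q+e$, readings $\tilde q$ and body Jacobian $J$. An in-view joint that has been corrected has $e_i=0$. Let $y_k\in\mathbb R^n$ be coordinates of the tool pose relative to the goal at frame $k$. Here $n=6$, although Theorems 1 and 2 hold for any $n$.

Suppose the joints are moved so that the imaginary chain is displaced by $u_k$. Near a goal configuration $q^*$, the true tool obeys

$$y_{k+1}=y_k+Mu_k,\qquad M=J(q^*)J(q^*-e)^{-1} \tag{1}$$

to first order. We call $N=M-I$ the *mismatch*. The lumped error shifts by $Nu_k$. The last column of a body Jacobian is constant, so $N$ is always singular.

### B. Tracking from Partial and Delayed Views

The view taken at frame $j$ is

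$$z_j=C_jy_j+v_j. \tag{2}$$

The matrix $C_j$ is arbitrary and includes the noise weighting. Total occlusion is $C_j=0$. The view is delivered at frame $d_j\ge j$, possibly out of order or never. The sequence $(C_j,d_j)$ is the *schedule*.

The tracker is the Kalman filter for $y_{k+1}=y_k+u_k+\omega_k$, with process covariance $Q\succ0$, unit view covariance and initial covariance $P_0\succ0$. Its initial mean $x_0^-$ is zero unless stated otherwise. Let $x_k$ and $P_k^+$ be its mean and covariance for $y_k$, given the views delivered by frame $k$. It predicts

$$x_{k+1}^-=x_k+u_k,\qquad P_{k+1}=P_k^++Q.$$

We write $P_k(Q)$ to display the tuning.

### C. Standard Control

To first order, IK control and resolved-rate control of the imaginary chain both command

$$u_k=-\alpha x_k,\qquad 0<\alpha\le1. \tag{3}$$

## IV. METHODS

### A. Error Model

We replace (1) by a model that also admits changing errors:

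$$y_{k+1}=y_k+u_k+Em_k+w_k. \tag{4}$$

Here $Em_k$ is the shift of the lumped error caused by motion, and $w_k$ is drift, such as creep or goal motion. The matrices $E$ and $F\neq0$ below are known. We use three assumptions, which are explained in Appendix F.

- **Assumption 1:** The views have the form (2).
- **Assumption 2:** $\sum_{j\le k}|m_j|^2\le\sum_{j\le k}|Fu_j|^2$ for every $k$.
- **Assumption 3:** The loop gain satisfies $\|FE\|<1$.

Fix a drift weight $W\succ0$ and define the disturbance energy

$$\mathcal E=\|y_0\|_{P_0}^2+\sum_k\big(\|w_k\|_W^2+|v_k|^2\big).$$

A *causal controller* is any deterministic rule that selects $u_k$ from the views delivered by frame $k$. It may be nonlinear or adaptive, and it may know the entire schedule. Let $\gamma_k$ be the least constant such that $|y_k|^2\le\gamma_k\mathcal E$ on all of its trajectories that satisfy Assumption 2. Its *asymptotic accuracy* is $\limsup_k\gamma_k$, and smaller is better.

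### B. Covariance-Paced Control

Under Assumption 3, define

$$c_*=\max_{|f|=1}\frac{f^\top FWF^\top f}{1-|E^\top F^\top f|^2},\qquad Q_*=W+c_*EE^\top. \tag{5}$$

Choose $c\ge c_*$ and $\delta\ge0$ such that

$$Q=W+cEE^\top,\qquad D=Q+\delta I,\qquad FDF^\top\preceq cI. \tag{6}$$

The choice $c=c_*$, $\delta=0$ is allowed. We call the design *strict* if $FDF^\top\prec cI$. Every $c>c_*$ gives a strict design for all small $\delta$.

We run the tracker with this $Q$ and store one additional scalar:

$$\eta_0=\|P_0\|,\qquad \eta_{k+1}=\max\{\eta_k-\delta,\ \|P_k^++Q\|\}. \tag{7}$$

The control law is

$$u_k=-DX_k^{-1}x_k,\qquad X_k=(\eta_{k+1}+\delta)I-P_k^+. \tag{8}$$

By (7), $X_k\succeq D$, so the law is well defined. It uses no future information.

Intuitively, $\eta_k$ remembers the worst recent uncertainty. When a view sharply reduces the covariance, (8) spreads the resulting correction over many frames. The motion then shifts the lumped error no faster than the tracker's process noise allows for.

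### C. Full Chain Control

During frame $k$, which lasts one time unit, we drive all six joints by

$$\dot q=B(\tilde q)u_k \tag{9}$$

with $B$ smooth. Our default is $B=\theta J(\tilde q)^{-1}$ for a constant $\theta>0$. The tracker predicts with $u_k$ even when $\theta\ne1$, so the effective mismatch is $\theta M-I$.

## V. RESULTS

All proofs are in the Appendix.

### A. The Margin of Standard Control

**Theorem 1.** *Consider (1)–(3) with no noise, no latency and any initial estimate, in coordinates where $Q=I$.*

*(a) Suppose $P_k$ is bounded, and let $b=\sup_{j\le k}\lambda_{\max}(P_j-P_k)$ be its largest drop. If*

$$\|N\|^2(1+\alpha b)<1,$$

*then $\sum_k(|y_k|^2+|x_k|^2)\le K(|y_0|^2+|x_0^-|^2)$ for a constant $K$.*

*(b) For every singular $N\ne0$ and every $\alpha\in(0,1]$, there are a periodic schedule and a $P_0$ for which $P_k$ is periodic and the loop is exponentially unstable. If $\|N\|\le1/2$, they can be chosen with*

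$$\sup_k\|P_k\|\le \frac{K_n}{\alpha\|N\|^2},$$

*where $K_n$ depends only on $n$.*

In steady state with a fixed view, $b=0$ and $\|N\|<1$ suffices. With changing views, no fixed gain and tuning protect against even an arbitrarily small roll error.

The unstable schedule consists of two glimpses followed by an occlusion. Each glimpse leaves one direction unresolved, and the two directions differ slightly. The arm moves between the glimpses, and the tracker mistakes the shift of the lumped error for parallax.

### B. The Optimal Accuracy

**Theorem 2 (separation principle).** *Consider (4) under Assumptions 1 and 2, with any schedule.*

*(a) Under Assumption 3, the controller (6)–(8) guarantees*

$$|y_k|^2\le\eta_k\mathcal E\quad\text{for all }k.$$

*If the design is strict and $\sup_k\|P_k\|\le p$, then also $\sum_k|y_k|^2\le K\mathcal E$. The constant $K$ depends on the schedule only through $p$.*

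*(b) Under Assumption 3,*

$$\boxed{\ \inf_{\text{causal controllers}}\ \limsup_{k\to\infty}\gamma_k\;=\;\limsup_{k\to\infty}\|P_k(Q_*)\|\ }$$

*where both sides may be infinite. The controller (6)–(8) approaches the infimum as $c\downarrow c_*$ with $\delta>0$.*

*(c) If $\|FE\|\ge1$, then $\gamma_k\to\infty$ for every causal controller.*

The entire effect of the kinematic errors is therefore to replace $W$ by $Q_*$ in an estimation problem. The threshold $\|FE\|<1$ does not depend on the schedule, and advance knowledge of the schedule does not improve the optimum.

Part (a) also has a statistical form. For a fixed schedule and a constant mismatch satisfying Assumption 2, $y_k$ is a linear function of the whitened disturbances, with norm at most $\sqrt{\eta_k}$. Uncorrelated zero-mean disturbances with covariances $P_0$, $W$ and $I$ thus give $\operatorname{Cov}(y_k)\preceq\eta_kI$.

**Corollary 1.** *Let $W=F=I$ and $E=(\sin\varphi)I$, with $0\le\varphi<\pi/2$. For every schedule, the design $c=c_*$, $\delta=0$ achieves*

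$$\max_{j\le k}\gamma_j\le\sec^2\!\varphi\ \max_{j\le k}\|P_j(I)\|.$$

*Even with an error-free chain, every controller has $\gamma_j\ge\|P_j(I)\|$. No smaller factor than $\sec^2\varphi$ is achievable for all schedules and all $P_0$, even if the only kinematic error is that each step is scaled by $1\pm\sin\varphi$.*

### C. Serial Chains

Now take the exact kinematics with constant offsets $e$, a fixed goal and no drift. Write $y=\Psi(q)$, in coordinates for which the derivative $\Psi'(q^*)$ is $J(q^*)$.

**Theorem 3.** *Consider any six-joint serial chain driven by (6)–(9).*

*(a) Let Assumptions 1 and 3 hold. Suppose $\Psi$ maps a set $\Omega$ of admissible configurations diffeomorphically onto the ball $|y|<\rho$, and that on $\Omega$*

$$\Psi'(q)B(q-e)=I+E\Delta(q)F,\qquad \|\Delta(q)\|\le1,$$

*with $\Delta$ continuous. If the arm starts in $\Omega$ and $(\eta_{k+1}+\delta)\mathcal E<\rho^2$ for all $k$, then it stays in $\Omega$, also between frames, and the conclusions of Theorem 2(a) hold.*

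*(b) Suppose $HM+M^\top H\succ0$ for some $H\succ0$. Let the views be $z_k=h_k(y_k)+v_k$, with $|h_k(y)-C_ky|\le\Lambda|y|^2$ on a fixed neighborhood of the goal. There are a $\theta$ and a strict design with the following property. For every schedule with bounded covariance, $\sum_k|y_k|^2\le K\mathcal E$ whenever $\mathcal E$ is small enough. One design serves any compact family of matrices $M$ that share $H$.*

The hypothesis of (b) is the kind of quadratic test that [1] applies to a perfect tracker. With pacing, it suffices locally for a Kalman tracker as well.

To state explicit error bounds, let $\xi_i$ be the columns of $J$. Let $\Pi_i$ project onto the span of $\xi_1,\dots,\xi_{i-1}$ along the other columns. Put $\chi(r)=\arcsin\frac{|r-1|}{r+1}$. Joint values below are those at the goal.

**Proposition 1.** *Each of the following conditions implies $HM+M^\top H\succ0$ for some $H\succ0$.*

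*(a) Any chain. Fix any inner-product norm on twists. Suppose $J$ is invertible on the segment from $\tilde q$ to $q$, and let $\kappa_i$ be the maximum of $\|\mathrm{ad}(\xi_i)\Pi_i\|$ there. The condition is*

$$\varphi:=\sum_i\kappa_i|e_i|<\pi/2.$$

*It gives the stronger bound $\|(\cos\varphi)M-I\|\le\sin\varphi$.*

*For the next two cases, take the dVRK chain with a pitch–yaw wrist whose axes are a distance $L\ge0$ apart. Let $q_3,\tilde q_3>0$, and let $q_2,\tilde q_2,q_5,\tilde q_5$ lie in $(-\pi/2,\pi/2)$.*

*(b) Wrist in view ($e_5=e_6=0$). With $l=L/\cos q_5$, the condition is*

$$|e_4|+\chi\Big(\frac{\cos q_2}{\cos\tilde q_2}\Big)+\chi\Big(\frac{1+l/q_3}{1+l/\tilde q_3}\Big)<\frac\pi2.$$

*(c) All joints out of view, with $L=0$. Let $r$ be the ratio of the largest to the smallest of $\frac{q_3\cos q_2}{\tilde q_3\cos\tilde q_2}$, $\frac{q_3}{\tilde q_3}$ and $1$. The condition is*

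$$|e_4|+|e_5|+|e_6|+\chi(r)<\frac\pi2,\qquad |e_6|+\chi\Big(\frac{\cos q_5}{\cos\tilde q_5}\Big)<\frac\pi2.$$

*In each case, for given readings, one $H$ serves any compact set of offsets satisfying the condition.*

If the true and measured pitch are within $\pm53°$, the first $\chi$ term in (b) is below $14.4°$. When $e_3=0$ or $L=0$, the 75° roll bound of [1] therefore holds locally for the full chain, under any occlusion and latency with bounded covariance.

In case (a), choose the norm in which $W=I$ and take $\theta=\cos\varphi$. By Corollary 1, the out-of-view errors then enlarge the worst-case peak error of the linearized loop by at most $\sec\varphi$. This is about 1.5% for $\varphi=10°$.

## VI. DISCUSSION & CONCLUSION

A lumped error tracker and a standard controller cannot be certified independently. Their joint margin depends on how far the tracker covariance can drop. Inflating the process noise by (5) and pacing the motion by (8) removes this dependence. In the energy-bounded model, no causal design is asymptotically more accurate than the limit of this one. Hiding the wrist tightens our sufficient bounds on the offsets but does not prevent stable control.

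The results have limits. The exact optimum concerns the whole class in Assumption 2, and a controller that knows the mismatch is constant may do better by learning it. The nonlinear guarantees are regional or local. The unstable schedule uses general matrices $C_k$, and we do not claim that a particular marker layout produces it. We analyze a Kalman tracker rather than a finite particle filter, and we report no experiments.

## APPENDIX

### A. Preliminaries

For $A\succeq0$, extend our notation by $\|a\|_A^2=\sup_\mu(2\mu^\top a-\mu^\top A\mu)$. This quantity decreases in $A$ and satisfies $\|ta\|_{tA}^2=t\|a\|_A^2$ for $t>0$. The definition gives

$$\|a+a'\|_{A+A'}^2\le\|a\|_A^2+\|a'\|_{A'}^2,\qquad \|A\lambda\|_A^2=\lambda^\top A\lambda,\qquad \|Em\|_{cEE^\top}^2\le\frac{|m|^2}{c}. \tag{10}$$

Applying the $Q$-filter to the model with process covariance $Q'$, and using the optimality of the Kalman filter, gives

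$$Q'\preceq sQ,\ s\ge1\quad\Longrightarrow\quad P_k(Q')\preceq sP_k(Q). \tag{11}$$

In particular, boundedness of the covariance does not depend on the tuning.

**Lemma 1.** *Suppose $\|P_k\|\le p$ for all $k$. There are $K$ and $r<1$, depending only on $p$, $Q$ and $P_0$, such that every solution of $y_{k+1}=y_k+u_k+\omega_k$ satisfies*

$$|y_k-x_k|^2\le K\Big(r^k|y_0-x_0^-|^2+\sum_{j\le k}r^{k-j}\big(|v_j|^2+|\omega_j|^2\big)\Big).$$

**Proof:** Fix $k$. The estimate $x_k$ results from the ordinary Kalman recursion with the undelivered views omitted. At each frame $j\le k$, this recursion has every view that the tracker had, so its covariances are at most $pI$.

Let $\varepsilon$ and $\varepsilon^+$ be its errors before and after a view. Then

$$\varepsilon^+=P^+(P^{-1}\varepsilon-C^\top v),\qquad (P^+)^{-1}=P^{-1}+C^\top C.$$

Thus $\|\varepsilon^+\|_{P^+}$ is the length of the orthogonal projection of $(P^{-1/2}\varepsilon,-v)$ onto $\{(P^{-1/2}a,Ca):a\in\mathbb R^n\}$. Hence $\|\varepsilon^+\|_{P^+}^2\le\|\varepsilon\|_P^2+|v|^2$.

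For the prediction, (10) gives

$$\|\varepsilon^++\omega\|_{P^++Q}^2\le\|\varepsilon^+\|_{P^++Q/2}^2+2\|\omega\|_Q^2\le r\|\varepsilon^+\|_{P^+}^2+2\|\omega\|_Q^2,$$

where $r^{-1}=1+\lambda_{\min}(Q)/(2p)$. Iterating these two bounds proves the lemma. ∎

### B. Proof of Theorem 1

**Part (a).** Let $\varepsilon_k=y_k-x_k^-$, $\iota_k=x_k-x_k^-$ and $S_k=P_k-P_k^+$. Since $y_k-x_k=P_k^+P_k^{-1}\varepsilon_k$ and $\iota_k=S_kP_k^{-1}\varepsilon_k$,

$$\|\varepsilon_k\|_{P_k}^2=\|y_k-x_k\|_{P_k^+}^2+\|\iota_k\|_{S_k}^2.$$

Also $\varepsilon_{k+1}=y_k-x_k+Nu_k$. Applying (10) and summing over $k\le T$ yields

$$\sum\|\iota_k\|_{S_k}^2\le\|\varepsilon_0\|_{P_0}^2+\|N\|^2\sum|u_k|^2. \tag{12}$$

For $\tau>0$, set $Z_0=\tau I+S_0$ and $Z_k=(1-\alpha)Z_{k-1}+S_k$. As $x_k=(1-\alpha)x_{k-1}+\iota_k$, we have

$$\|x_k\|_{Z_k}^2\le(1-\alpha)\|x_{k-1}\|_{Z_{k-1}}^2+\|\iota_k\|_{S_k}^2.$$

Summing gives

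$$\alpha\sum\|x_k\|_{Z_k}^2\le|x_0^-|^2/\tau+\sum\|\iota_k\|_{S_k}^2. \tag{13}$$

Since $S_j=I+P_j-P_{j+1}$, any $i+1$ consecutive terms $S_j$ sum to at most $(i+1+b)I$. Therefore

$$Z_k\preceq\tau I+\sum_{i\ge0}\alpha(1-\alpha)^i\sum_{j=\max(0,k-i)}^kS_j\preceq(\tau+1/\alpha+b)I.$$

It follows that $|u_k|^2\le(1+\alpha b+\alpha\tau)\,\alpha\|x_k\|_{Z_k}^2$. Choose $\tau$ with $\|N\|^2(1+\alpha b+\alpha\tau)<1$. Then (12) and (13) bound $\sum|u_k|^2$, and hence $\sum|x_k|^2$, by a multiple of $|y_0|^2+|x_0^-|^2$ that is independent of $T$. Lemma 1 with $\omega_k=Nu_k$ bounds $\sum|y_k-x_k|^2$.

**Part (b).** *Choice of directions.* Take unit vectors $g$ and $g_0$ with $|Ng|=\|N\|$ and $Ng_0=0$. They are orthogonal. Set $f_2=(g\pm g_0)/\sqrt2$, with the sign chosen so that $(g^\top Ng)(\pm g_0^\top Ng)\le0$. Then $|Nf_2|^2=\|N\|^2/2$ and $|f_2^\top Nf_2|\le\|N\|/2$. Some unit $f_1\perp f_2$ thus has $|f_1^\top Nf_2|\ge\|N\|/2$. Define

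$$a=(f_1^\top Nf_2)(f_2^\top Mf_2).$$

If $\|N\|\le1/2$, then $|a|\ge\|N\|/4$. In general, the quadratic form of $M$ is nonzero at $g_0$, hence on a dense set. A small perturbation of the orthonormal pair therefore ensures $a\neq0$.

*The schedule.* Let $h=\lceil1/\alpha\rceil$, let $s$ be a large integer, and let $h'$ be $s^2h$ or $2s^2h$. Put

$$A_1=(s^2-1)h\,f_2f_2^\top,\qquad A_2=\tfrac h2(f_1+sf_2)(f_1+sf_2)^\top.$$

We have $A_1\preceq A_2+h'I$. Also $A_2\preceq A_1+hI$, because $A_2$ has rank one and $\operatorname{tr}\big(A_2(A_1+hI)^{-1}\big)=1$.

A view can reduce $P$ to any $0\prec P^+\preceq P$, by taking $C^\top C=(P^+)^{-1}-P^{-1}$. Let the first view reduce the covariance to $A_1+\tau I$. Let the second, $h$ frames later, reduce it to $A_2+\tau I$. Repeat after $h'$ more frames, with no other views, and take $P_0=A_2+(h'+\tau)I$.

Each view multiplies the estimation error by $P^+P^{-1}$. These factors are continuous at $\tau=0$, so it suffices to prove instability there. At $\tau=0$ they are

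$$T_1=tf_2f_2^\top+O(1/s),\qquad T_2=\tfrac12(f_1+sf_2)(f_1+f_2/s)^\top=\tfrac s2f_2f_1^\top+O(1).$$

Here $t=2/3$ or $t=2/5$, according to the choice of $h'$. All implied constants in this proof depend only on $n$ and an upper bound for $\|N\|$.

*The period map.* Consider the map of $(y,x^-)$ over one period, starting just before the first view. Its $x^-$ output is $O(se^{-s^2})$, because $(1-\alpha)^{h'}\le e^{-s^2}$.

To compute its $y$-to-$y$ block, start with $x^-=0$. Put $\beta=1-(1-\alpha)^h\ge1/2$. Just before the second view, the true pose is $O(|y|)$ and the estimation error is

$$\varepsilon=\big(T_1-\beta N(I-T_1)\big)y.$$

At the end of the period, the true pose is $MT_2\varepsilon+O(|y|)$. The trace of the period map is therefore

$$-\tfrac{\beta s}{2}\big(f_1^\top NMf_2-ta\big)+O(1).$$

The two values of $t$ differ by $4/15$. For one of them, the trace has modulus at least $s|a|/30-O(1)$. For large $s$ this exceeds $2n$, so an eigenvalue lies outside the unit circle.

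If $\|N\|\le1/2$, an integer $s=O(1/\|N\|)$ suffices. For small $\tau$, the covariances are at most $4s^2h\le8s^2/\alpha$. ∎

### C. Proof of Theorem 2 and Corollary 1

**Part (a).** Let $V_k(y)$ be the minimum, over paths $\zeta_0,\dots,\zeta_k$ ending at $y$, of

$$\|\zeta_0\|_{P_0}^2+\sum_{j<k}\Big(\|\zeta_{j+1}-\zeta_j-u_j\|_Q^2-\|u_j\|_D^2\Big)+\sum_{d_j\le k}|z_j-C_j\zeta_j|^2.$$

Up to a constant, this expression is twice the negative log posterior of the tracker's Gaussian model. Hence $V_k(y)=a_k+\|y-x_k\|_{P_k^+}^2$ for a scalar $a_k$. We claim that

$$V_k(y)\ge|y|^2/\eta_k\quad\text{for all }y. \tag{14}$$

This holds for $k=0$. Assume it for $k$, and put $\bar\eta=\eta_{k+1}+\delta\ge\eta_k$ and $\lambda=X_k^{-1}x_k$. Evaluating (14) at $y=\bar\eta\lambda=x_k+P_k^+\lambda$ gives $a_k\ge\lambda^\top X_k\lambda$.

For $t\in[0,1]$, we have $x_k+tu_k=(X_k-tD)\lambda$ and $X_k-tD\succeq0$. Since $\|u_k\|_D^2=\lambda^\top D\lambda$,

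$$a_k-t\|u_k\|_D^2\ge\|x_k+tu_k\|_{X_k-tD}^2.$$

The matrices $X_k-tD$ and $P_k^++tQ$ sum to $(\bar\eta-t\delta)I$. By (10),

$$a_k-t\|u_k\|_D^2+\|y-x_k-tu_k\|_{P_k^++tQ}^2\ge\frac{|y|^2}{\bar\eta-t\delta}. \tag{15}$$

At $t=1$, the left side is the minimum defining $V_{k+1}(y)$ with the newly delivered views omitted. Those views add nonnegative terms, so (14) follows for $k+1$.

Now use the true path in the definition of $V_k$. By (10), $\|Em_j+w_j\|_Q^2\le|m_j|^2/c+\|w_j\|_W^2$. By (6), $|Fu|^2/c\le(1-\sigma)\|u\|_D^2$ for some $\sigma\ge0$, with $\sigma>0$ for a strict design. Assumption 2 then gives

$$\frac{|y_k|^2}{\eta_k}\le V_k(y_k)\le\mathcal E-\sigma\sum_{j<k}\|u_j\|_D^2. \tag{16}$$

This proves the first claim. For a strict design, it bounds $\sum|u_k|^2$, and hence $\sum|m_k|^2$, by a multiple of $\mathcal E$. Since $\eta_k\le p$ and $x_k=-X_kD^{-1}u_k$, the same is true of $\sum|x_k|^2$. Lemma 1 with $\omega_k=Em_k+w_k$ completes part (a).

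**Part (b), upper bound.** For $\delta>0$, (7) gives $\limsup\eta_k=\limsup\|P_k(Q)\|$. By (11), $P_k(Q)\preceq(c/c_*)P_k(Q_*)$. Let $c\downarrow c_*$.

**Part (b), lower bound.** Fix any controller and a finite $\gamma$ such that $\gamma_k\le\gamma$ for all large $k$. Fix $\epsilon>0$. We first force the controller to move, which creates slack in Assumption 2. We then use that slack to build two indistinguishable trajectories.

*Step 1: forced motion.* Let $f$ attain the maximum in (5). Put $g=F^\top f$ and $\vartheta=|E^\top g|^2<1$, so that $c_*=g^\top Wg/(1-\vartheta)$. Take $y_0=0$ and $v=0$. For $j<T$, apply

$$w_j=sWg,\qquad m_j=-(g^\top u_j)E^\top g,$$

with $s\ge0$. Afterwards set $w=m=0$. Call this trajectory $\bar y$. Its energy is $\mathcal E_1=Ts^2g^\top Wg$.

Because $|g^\top u|\le|Fu|$, Assumption 2 holds. Its slack after $T$ frames is at least $(1-\vartheta)\sum_{j<T}(g^\top u_j)^2$. From (4),

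$$g^\top\bar y_T=(1-\vartheta)\sum_{j<T}g^\top u_j+\sqrt{T\mathcal E_1\,g^\top Wg}.$$

For large $T$, we have $|\bar y_T|^2\le\gamma\mathcal E_1$. By Cauchy–Schwarz, the slack is then at least

$$\frac{\big(\sqrt{T\,g^\top Wg}-|g|\sqrt\gamma\big)^2}{(1-\vartheta)T}\,\mathcal E_1.$$

The coefficient tends to $c_*$. Fix a large $T$ for which the slack is at least $c_*\mathcal E_1/(1+\epsilon)$ for every $s\ge0$.

*Step 2: two trajectories.* For $k>T$, let $\tilde P_k$ be the prediction covariance of the $Q_*$-filter restarted from exact knowledge of $y_T$. By the least-squares description of that filter, there is a path $\zeta$, zero up to frame $T$, with $|\zeta_k|^2=\|\tilde P_k\|$ and

$$\sum_{T\le j<k}\|\zeta_{j+1}-\zeta_j\|_{Q_*}^2+\sum_{d_j<k}|C_j\zeta_j|^2=1.$$

Write $\zeta_{j+1}-\zeta_j=Q_*\mu_j$, and let $h=c_*\sum|E^\top\mu_j|^2\in[0,1]$. Choose $s$ in Step 1 so that $\mathcal E_1=(1+\epsilon)h$.

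Keep the first $T$ disturbances of Step 1. For $T\le j<k$, apply

$$w_j=\pm W\mu_j,\qquad m_j=\pm c_*E^\top\mu_j.$$

Take $v_j=\mp C_j\zeta_j$ when $d_j<k$, and set all remaining disturbances to zero. By induction on the frame, the views delivered before frame $k$ and the commands $u_0,\dots,u_{k-1}$ are those of $\bar y$. Hence $y_k=\bar y_k\pm\zeta_k$.

The added terms have $\sum|m_j|^2=c_*h$, which is within the slack. Both trajectories thus satisfy Assumption 2. Each has energy $\mathcal E_1+1-h\le1+\epsilon$, and one has $|y_k|\ge|\zeta_k|$. Therefore

$$\|\tilde P_k\|\le(1+\epsilon)\gamma\quad\text{for all }k>T.$$

*Step 3: removing the restart.* In the Gaussian model with process covariance $Q_*$ and $u=0$, run the restarted filter as if $y_T$ were zero. Its prediction error is the sum of a term with covariance $\tilde P_k$ and an independent term $\Phi_ky_T$. Since $\tilde P_k$ is bounded, Lemma 1, started at frame $T+1$, gives $\Phi_k\to0$. Optimality of the original filter yields

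$$P_k(Q_*)\preceq\tilde P_k+\Phi_k(P_0+TQ_*)\Phi_k^\top.$$

Thus $\limsup\|P_k(Q_*)\|\le(1+\epsilon)\gamma$. Let $\epsilon\to0$.

**Part (c).** Choose a unit $f$ for which $g=F^\top f$ has $\vartheta=|E^\top g|^2\ge1$. The errors $m_j=-(g^\top u_j)E^\top g/\vartheta$ satisfy Assumption 2 and cancel all commanded motion along $g$. Take $y_0=0$, $v=0$, and $w_j=Wg$ for $j<k$ only. Then $g^\top y_k=\mathcal E=k\,g^\top Wg$, so $\gamma_k\ge k\,g^\top Wg/|g|^2$. ∎

**Proof of Corollary 1.** Put $\nu=\sin\varphi$. Then $Q_*=I/(1-\nu^2)$, and the upper bound follows from part (a), (7) and (11).

For an error-free chain, use the two trajectories of Step 2 with $E=0$ and no forced motion. Start the path at frame $0$ and include $\|\zeta_0\|_{P_0}^2$ in its energy. This gives $\gamma_j\ge\|P_j(I)\|$.

For sharpness, take $P_0=I$, $C_k=sI$ and no latency, so that $\|P_k(I)\|\le1+s^{-2}$. The identity

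$$\tfrac{1+\nu}2|y+(1-\nu)u|^2+\tfrac{1-\nu}2|y+(1+\nu)u|^2=\nu^2|y|^2+(1-\nu^2)|y+u|^2$$

shows that one of the two scalings leaves an error of at least $\nu|y|$. Aligning the drift with that error gives $|y_{k+1}|\ge\nu|y_k|+|w_k|$. With $y_0=0$, $v=0$ and $|w_j|=\nu^{k-1-j}$ for $j<k$, we obtain $\gamma_k\ge(1-\nu^{2k})/(1-\nu^2)$. Let $k,s\to\infty$. ∎

### D. Proof of Theorem 3

**Part (a).** Suppose the arm has stayed in $\Omega$ up to frame $k$. While it remains there during that frame,

$$y(t)=y_k+tu_k+Em(t),\qquad m(t)=\int_0^t\Delta(q(s))Fu_k\,ds,\qquad |m(t)|\le t|Fu_k|.$$

The same identity shows that all completed frames satisfy (4) and Assumption 2. By (6) and (10),

$$\|y(t)-x_k-tu_k\|_{P_k^++tQ}^2\le\|y_k-x_k\|_{P_k^+}^2+t\|u_k\|_D^2.$$

Combining this with (15) and (16) gives $|y(t)|^2\le(\eta_{k+1}+\delta)\mathcal E<\rho^2$. The arm stays in a compact subset of $\Omega$ throughout the frame. By induction, Theorem 2(a) applies to the whole trajectory.

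**Part (b).** For small $\theta>0$,

$$(\theta M-I)^\top H(\theta M-I)=H-\theta(HM+M^\top H)+\theta^2M^\top HM\prec H,$$

uniformly on a compact family. Choose $\nu<1$ larger than $\|H^{1/2}(\theta M-I)H^{-1/2}\|$ on that family. Set $E=\nu H^{-1/2}$ and $F=H^{1/2}$, and take a strict design. By continuity and the inverse function theorem, the kinematic hypothesis of (a) holds for some $\rho>0$.

Count $h_j(y_j)-C_jy_j$ as view noise, and put $s_k=\sum_{j\le k}|y_j|^2$. The energy of all disturbances that affect the motion up to frame $k+1$ is at most

$$\mathcal E_k=2\mathcal E+2\Lambda^2s_k^2.$$

By causality, the preceding bounds apply up to that frame with $\mathcal E_k$ in place of $\mathcal E$.

Let $K$ be the constant of Theorem 2(a), so that $s_0\le K\mathcal E$. If $s_k\le3K\mathcal E$ and $\mathcal E$ is small, then $\mathcal E_k\le3\mathcal E$. The arm then stays in $\Omega$ during frame $k$, and $s_{k+1}\le K\mathcal E_k\le3K\mathcal E$. Induction finishes the proof. ∎

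### E. Proof of Proposition 1

**Part (a).** The columns of a body Jacobian satisfy $\partial\xi_j/\partial q_i=-\mathrm{ad}(\xi_i)\xi_j$ for $j<i$, and this derivative is zero for $j\ge i$ [18]. Hence $\partial J/\partial q_i=-\mathrm{ad}(\xi_i)\Pi_iJ$.

For a unit twist $x$, the curve $x(t)=J(\tilde q+te)J(\tilde q)^{-1}x$ thus obeys $|\dot x|\le\varphi|x|$. Let $\ell=\log|Mx|$, and let $\psi$ be the angle between $x$ and $Mx$. In polar coordinates, $|dx|/|x|$ is the product metric of the log-radius and the unit sphere. Therefore $\ell^2+\psi^2\le\varphi^2$.

We have $\cosh\ell\le\exp(\ell^2/2)$, and $\exp(s^2/2)\cos s$ decreases on $[0,\pi/2)$. It follows that $\cos\varphi\cosh\ell\le\cos\psi$. Consequently,

$$|(\cos\varphi)Mx-x|^2=\sin^2\varphi+2|Mx|\cos\varphi\,(\cos\varphi\cosh\ell-\cos\psi)\le\sin^2\varphi.$$

Take $H$ to be the matrix of the chosen inner product.

**Common tools for (b) and (c).** An invertible matrix has positive definite symmetric part if it turns every vector by less than $\pi/2$. Turning angles are subadditive under products. By the Kantorovich inequality, a symmetric positive definite matrix with condition number $r$ turns vectors by at most $\chi(r)$.

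If the diagonal blocks of a block triangular matrix have positive definite symmetric parts, rescaling the blocks makes the other entries arbitrarily small. This produces $H$, uniformly on compact families. It remains to find the diagonal blocks of $M$ in coordinates that depend only on the readings.

**Part (b).** Express twists $(v,\omega)$ at the wrist pitch center, with $z$ along the shaft and $x$ along the wrist pitch axis. This change of frame is known because the wrist is in view. Columns 3 to 6 are

$$(\hat z,0),\qquad(0,\hat z),\qquad(0,\hat x),\qquad(-L\hat x,\ \hat y\cos q_5+\hat z\sin q_5).$$

They are the same for both chains, so $M$ is the identity on their span. That span is the kernel of $(v,\omega)\mapsto(v_x+l\omega_y,\ v_y)$.

By [1, Eq. (4)], the first two joints produce $(v_x,v_y)=q_3a$ and $\omega_y=a_1$. Here $a=R(q_4)\operatorname{diag}(\cos q_2,1)\dot q_{1:2}$, and $R(q_4)$ is a planar rotation through $-q_4$ plus a constant. The map above sends their twist to $Aa$, where $A=\operatorname{diag}(q_3+l,q_3)$.

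Let tildes denote evaluation at the readings, and multiply these two coordinates by $\tilde A^{-1}$. The remaining diagonal block of $M$ is

$$(\tilde A^{-1}A)\,(R\tilde R^\top)\,\Big(\tilde R\operatorname{diag}\big(\tfrac{\cos q_2}{\cos\tilde q_2},1\big)\tilde R^\top\Big).$$

Adding the turning angles of the three factors gives the condition.

**Part (c).** Place the tool frame at the wrist center. Then $M$ fixes $\xi_6$ and preserves the space of pure rotations, which is the span of $\xi_4,\xi_5,\xi_6$.

Modulo pure rotations, the first three columns form $G\operatorname{diag}(q_3\cos q_2,q_3,1)$, where $G$ is the orthogonal change of frame due to joints 4 to 6. The rotation $G\tilde G^\top$ has angle at most $|e_4|+|e_5|+|e_6|$. This block of $M$ is $G\tilde G^\top$ times a positive definite matrix with condition number $r$, which gives the first inequality.

Modulo $\xi_6$, columns 4 and 5 form $R(q_6)\operatorname{diag}(\cos q_5,1)$, up to a fixed orthogonal factor. This gives the second inequality. ∎

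### F. Explanation of Assumptions

**Assumption 1:** Smooth cameras satisfy this to first order, and Theorem 3(b) accounts for the remainder. Triangulated markers on the tool satisfy it exactly in Cayley coordinates, a device known from pose estimation [19]. Write the pose relative to the goal as $(I-[y]/2)^{-1}(I+[y]/2)$, where $[y]$ is the $4\times4$ twist matrix. This covers all rotation errors below 180°. If a marker with homogeneous tool coordinates $a$ is measured at $b$ in the goal frame, with error $\epsilon$, then

$$b-a=\tfrac12[y](a+b)+(I-[y]/2)\epsilon.$$

This is (2), with the last term as $v_k$. The matrix $C_k$ depends on the measurement, which is harmless because the proofs of Theorems 2(a) and 3(a) apply to each realized trajectory.

**Assumption 2:** This covers any mismatch $E\Delta_kF$ with $\|\Delta_k\|\le1$, however $\Delta_k$ depends on time or on the trajectory. It also allows an error to be stored and released later, as in a stretched cable. Backlash that absorbs small motions completely has loop gain one, so its lost motion must be counted in $w_k$.

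**Assumption 3:** By Theorem 2(c), this cannot be weakened within our error model. Proposition 1 gives conditions on the joint offsets under which it can be met.
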